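\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathsf F}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A convergence law for spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take independent Gaussian tensors of fixed degrees on $\R^N$, such as those that define a spherical mixed $p$-spin Hamiltonian. Consider any fixed finite expression built from them by contractions with vectors, inner products and continuous functions, and by maxima, minima and free energies over the unit ball, nested in any order. We prove that it converges almost surely as $N\to\infty$, and we identify the limit by a recursive, infinite-dimensional variational formula. No convexity is assumed. The result covers zero-sum games with any fixed number of moves and the one-replica free energy landscape on bands. It is an analogue for spin glasses of the Shelah--Spencer zero-one law.

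The proof rests on a Thouless--Anderson--Palmer (TAP) type representation with an exact validity condition. We describe a configuration by the inner products of all its iterated contractions. A description of finite annealed entropy either does not occur or occurs with its annealed volume, and an explicit family of entropy inequalities decides which.
\end{abstract}

\maketitle

\section{Introduction}

Thouless, Anderson and Palmer \cite{TAP} proposed to study a mean field spin glass through a function of the magnetization, the energy plus an explicit correction. The correction is meaningful only at points that satisfy further conditions, such as Plefka's \cite{Plefka}. For the spherical models, Subag \cite{Subag} gave this approach a geometric foundation by attaching two free energies to each point $m$ of the ball. The first, $F_{N,\beta}(m)$, is the free energy of a thin band around $m$. The second uses many orthogonal replicas on the same band, and it concentrates uniformly in $m$. The first does not: among exponentially many points, there are some around which the landscape is far from typical.

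These atypical points matter whenever one optimization problem is placed inside another. To find the range of $F_{N,\beta}(m)$, or the value of a game whose players choose spin configurations in turn, one has to know which local landscapes occur and which can be avoided. The Parisi formula \cite{Talagrand,WKChen} and its recent extensions to non-convex spherical models \cite{ChenMourrat,HBChen} treat a single free energy, or a single maximum, of a Gaussian process. To our knowledge, even the existence of a limit has been open for the value $\max_x\min_y$ of a general spherical spin glass payoff.

In this paper we prove that all such nested quantities converge, when the number of variables is fixed (Theorem \ref{thm:law}), and we give a formula for the limit (Theorem \ref{thm:limit}). The main step is to show that the first moment method is exact once configurations are described in enough detail (Theorem \ref{thm:TAP}). The proofs do not use the Parisi formula, interpolation or ultrametricity.

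\subsection{The model and the convergence law}

A \emph{signature} is a non-empty, at most countable family of integers $p_a\geq2$. The associated \emph{Gaussian family} $T_N=(T_N^a)$ consists of $p_a$-linear forms on $\R^N$ whose entries are all independent $\mathcal N(0,1/N)$ variables. We do not symmetrize them. Taking one form of each degree and writing $\sigma=\sqrt N x$, the mixed $p$-spin Hamiltonian with mixture $\nu(t)=\sum_{p\ge2}\gamma_p^2t^p$ is
\[
\frac1N H_N(\sigma)=h(x):=\sum_{p\geq2}\gamma_pT_N^p(x,\dots,x).
\]
We denote the closed unit ball of $\R^N$ by $\B_N$, and normalize Lebesgue measure so that $\B_N$ has volume one.

If we fill all slots of a form but one, as in $T^a(x,\cdot\,,y)$, we obtain a vector, which we call a \emph{contraction}. A \emph{term} is an expression obtained from vector variables by finitely many contractions. The variables themselves are terms.

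\begin{defn}
A \emph{local formula} is a continuous real function of finitely many inner products of terms. The \emph{formulas} are the smallest class that contains the local formulas and is closed under continuous functions $\R^n\to\R$ and under the three quantifiers $\sup_y$, $\inf_y$ and $\F_y$, where $y=(y_1,\dots,y_\ell)$. The value $\phi_N$ of a formula is computed using $T_N$. The first two quantifiers range over $\B_N^\ell$, and
\[
(\F_y\phi)_N(x):=\frac1N\log\int_{\B_N^\ell}e^{N\phi_N(x,y)}dy.
\]
\end{defn}

\begin{thm}[Convergence law]\label{thm:law}
Let $\phi$ be a formula with $k\geq0$ free variables, and let $e=(e_1,\dots,e_k)$ be the first standard basis vectors of $\R^N$. Then $\phi_N(e)$ converges almost surely to a finite deterministic limit.
\end{thm}

The vectors $e_i$ can serve as external fields or planted signals. For a finite mixture the theorem applies, for example, to
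\[
\sup_x\inf_y\sup_z h(x+y+z),\qquad
\inf_x\sup_y\Big\{\|\nabla h(x)\|^2+\ip{y}{\nabla^2h(x)y}-h(x)\Big\}.
\]
It also applies to free energies of vector spin models with polynomial covariance, and to iterated free energies with temperatures of either sign. One may use spheres, or bands of fixed positive width, in place of the ball, and exponentially decaying $\gamma_p$ in place of a finite mixture. Indeed, by penalizing the constraint and truncating the series, such quantities are approximated by formulas uniformly for large $N$ (see \eqref{eq:norm}).

Although a formula need not concentrate uniformly in its free variables, the landscape it defines has a deterministic limit in the following sense.

\begin{cor}\label{cor:land}
Let $\Phi=(\phi^1,\dots,\phi^n)$ be formulas in the same $k$ free variables. Almost surely, $\Phi_N(\B_N^k)$ converges in the Hausdorff metric to a deterministic compact set, and the image of the volume measure under $\Phi_N$ satisfies a large deviation principle at speed $N$ with a deterministic rate function.
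\end{cor}

By the approximation just mentioned, the same holds for the joint landscape $(H_N(m)/N,F_{N,\beta}(m,\delta))$ of \cite{Subag} on $\|m\|^2=Nq$, for fixed $q\in(0,1)$ and band width $\delta>0$.

\subsection{The TAP representation}

The limits are expressed through deterministic objects. A \emph{tensor space} is a real Hilbert space $E$ equipped with bounded $p_a$-linear forms $T^a$. Terms and local formulas make sense in any tensor space. A closed subspace is \emph{invariant} if it is closed under all contractions, and $K(S)$ is the smallest invariant subspace containing $S$. Unless stated otherwise, a \emph{tuple} is a finite list of vectors of norm at most one. The \emph{type} $\tp(x)$ of a tuple is the array of inner products of all terms in $x$. It determines $(K(x),x)$ up to isomorphism. Types carry the product topology.

To define the entropy of $x=(x_1,\dots,x_k)$ we explore $K(x)$ by the Gram--Schmidt procedure. A \emph{query} consists of a form, one of its slots, and a positive integer index for each of the other slots. Enumerate all queries as $\alpha_{k+1},\alpha_{k+2},\dots$ so that $\alpha_j$ involves only indices smaller than $j$. For $j\leq k$ put $z_j=x_j$. For $j>k$, let $z_j$ be the contraction obtained by inserting $u_i$ for each index $i$ in $\alpha_j$. In both cases define $r_j\ge0$ and the unit vector $u_j$ by
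\[
r_ju_j=P_{L_{j-1}^\perp}z_j,\qquad L_{j}=\operatorname{span}(u_1,\dots,u_{j}),
\]
where $P$ denotes orthogonal projection.

If some $r_j$ vanishes, we stop and set $\chi(x)=-\infty$. Otherwise $(u_j)$ is an orthonormal basis of $K(x)$. The entries $\ip{z_j}{u_i}$ of the forms with $i\geq j>k$ equal $r_j$ or $0$ by construction. We call all other entries $T^a(u_{i_1},\dots,u_{i_{p_a}})$ \emph{free}, and set
\begin{equation}\label{eq:chi}
\chi(x)=\sum_{j\leq k}\log r_j+\sum_{j>k}\Big(\log r_j+\frac{1-r_j^2}{2}\Big)
-\frac12\sum_{\rm free}T^a(u_{i_1},\dots,u_{i_{p_a}})^2 .
\end{equation}
Every contribution is non-positive. We will see that $\chi(x)$ is the exponential rate of the expected volume of tuples in $\R^N$ whose type is close to $\tp(x)$.

We also need a relative version. Let $V\subset E$ be a closed separable subspace with orthonormal basis $(v_i)$. The \emph{derived forms} are all forms obtained from the $T^a$ by inserting basis vectors $v_i$ in some slots (possibly none), leaving at least two slots open. Restricted to $V^\perp$ they define a tensor space $E/V$, with a larger signature. Let $\chi(x/V)$ be the entropy \eqref{eq:chi} of $P_{V^\perp}x$ in $E/V$. It does not depend on the basis or on the enumeration (Section \ref{sec:entropy}). The empty tuple has entropy zero.

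The classical TAP correction is contained in this definition. Suppose that $V$ is invariant, $\|x\|=1$, $m=P_Vx$ and $\|m\|^2=q$. The first term of $\chi(x/V)$ is $\frac12\log(1-q)$. The difference $h(x)-h(m)$ is a linear function of the entries of the derived forms whose indices all equal $1$. Maximizing $\beta(h(x)-h(m))$ minus half the sum of the squares of these entries gives the Onsager term
\[
\tfrac12\beta^2\big(\nu(1)-\nu(q)-(1-q)\nu'(q)\big).
\]
The role of Plefka's condition is played by the following.

\begin{defn}\label{def:adm}
For a separable invariant subspace $V$, put
\[
\chi^+(x/V)=\sup\big\{\chi(x/W):\ W\text{ invariant},\ V\subset W\subset K(V,x)\big\}.
\]
The tuple $x$ is \emph{admissible over $V$} if $\chi^+(x/V)=\chi(x/V)>-\infty$. It is \emph{admissible} if this holds for $V=\{0\}$.
\end{defn}

For a set $O$ of types, let $\Vol_N(O)$ be the volume of $\{x\in\B_N^k:\tp(x)\in O\}$.

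\begin{thm}[TAP representation]\label{thm:TAP}
Almost surely, the following hold.
\begin{enumerate}
\item Let $x$ be a tuple in a tensor space with $\chi(x)>-\infty$. If $x$ is admissible then, with $O$ ranging over the neighborhoods of $\tp(x)$,
\[
\inf_O\liminf_{N\to\infty}\frac1N\log\Vol_N(O)=\inf_O\limsup_{N\to\infty}\frac1N\log\Vol_N(O)=\chi(x).
\]
Otherwise $\tp(x)$ has a neighborhood which, for all large $N$, contains the type of no tuple in $\R^N$.
\item For every local formula $\phi(x)$,
\[
\lim_{N\to\infty}(\F_x\phi)_N=\sup\big\{\phi(x)+\chi(x)\big\},\qquad
\lim_{N\to\infty}\max_{x\in\B_N^k}\phi_N(x)=\sup\phi(x),
\]
where both suprema are over all admissible tuples in all tensor spaces.
\end{enumerate}
\end{thm}

When $\phi_N$ is a Gaussian process, the limit in part (2) is known in a different form. It was found for scalar spins by Talagrand \cite{Talagrand} and W.-K. Chen \cite{WKChen}, for non-convex multi-species models by H.-B. Chen and Mourrat \cite{ChenMourrat}, and for non-convex vector spins by H.-B. Chen \cite{HBChen}. The last two works follow the Hamilton--Jacobi strategy of \cite{CIM}. Huang and Sellke \cite{HS} proved the lower bound in the scalar case by combining the ideas of \cite{Subag} with a truncated second moment argument. In Theorem \ref{thm:TAP} the dependence of $\phi$ on the disorder may be nonlinear.

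Part (1) should be compared with the theorem of Bollob\'as \cite{Bollobas} that a fixed graph appears in a random graph when all its subgraphs have large expected counts. The invariant subspaces take the place of the subgraphs. Related entropy conditions for processes on random regular graphs were studied in \cite{BBS}.

\subsection{The limit of a general formula}

An \emph{extension} of a separable tensor space $V$ is a tensor space containing $V$ as an invariant subspace. For $x$ in $V$ we define a value $\phi^*(V,x)$ by recursion. Local formulas are evaluated in $V$, and $\phi\mapsto\phi^*$ commutes with continuous functions. For the quantifiers, set $\inf_y\phi=-\sup_y(-\phi)$ and
\begin{align}
(\sup\nolimits_y\phi)^*(V,x)&=\sup_{(y,w)}\ \phi^*\big(K(V,y,w),x,y\big),\label{eq:rec1}\\
(\F_y\phi)^*(V,x)&=\sup_{(y,w)}\Big\{\phi^*\big(K(V,y,w),x,y\big)
+\chi(y,w/V)-\chi^+\big(w/K(V,y)\big)\Big\}.\label{eq:rec2}
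\end{align}
Here $(y,w)$ ranges over all tuples in extensions of $V$ that are admissible over $V$, and $w$ has any finite length. The auxiliary vectors $w$ record the atypical features of the landscape around $y$.

Let $E_0=\{0\}$. For $k\geq1$, let $E_k=K(u_1,\dots,u_k)$ be the tensor space in which all $r_j$ equal $1$ and all free entries vanish.

\begin{thm}\label{thm:limit}
The limit in Theorem \ref{thm:law} is $\phi^*(E_k,u_1,\dots,u_k)$. All values of subformulas that arise in its recursive definition are finite.
\end{thm}

Thus a game played on $\R^N$ has the same limiting value as a deterministic game, in which each move enlarges the current tensor space by an admissible extension.

Min-max problems for spin glasses were considered in physics by Varga \cite{Varga}, using replicas. Rigorous results for bilinear Gaussian payoffs include \cite{Gordon,CM}. The model for Theorem \ref{thm:law} is the zero-one law of Shelah and Spencer \cite{ShelahSpencer} for $G(n,n^{-\alpha})$ with irrational $\alpha$, of which Benedikt and Zhukovskii \cite{BZ} gave a real-valued version.

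We stress that our variational problems are infinite-dimensional and that we obtain no rate of convergence. The proofs use rotation invariance and do not cover Ising spins.

\subsection*{Remarks on methods of proof}
We start from two observations of \cite{Subag}. Without a $1$-spin interaction, orthogonal replicas cost no free energy; and orthogonal replicas concentrate strongly enough for a union bound over the whole ball. In Section \ref{sec:uniform} we extend both to nonlinear Hamiltonians, using the Hermite expansion argument of Chatterjee \cite{Chatterjee}. They apply over any invariant subspace, since there the $1$-spin interactions vanish.

The new step is Lemma \ref{lem:core}. It produces two realizations of a type whose invariant subspaces are orthogonal modulo their intersection. For such a pair, the second moment estimate reduces to the inequality in Definition \ref{def:adm}. In Section \ref{sec:plant} we apply the lemma in a planted model, in the spirit of \cite{ACO}. Conditioning a moment computation on an iteration goes back to Bolthausen \cite{Bolthausen}.

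The strong subspaces of Section \ref{sec:strong} are modeled on the strong substructures of Hrushovski \cite{Hr1}, which Baldwin and Shelah \cite{BaldwinShelah} used for random graphs. We work in a metric ultraproduct \cite{BBHU}, with an entropy similar to the dimensions of \cite{Hr2} and the entropy of types in \cite{Jekel}. No background in logic is needed.

\section{Annealed and quenched entropies}\label{sec:entropy}

Let $\|T^a\|$ be the norm of $T^a$ as a multilinear form and $\|T^a\|_2$ its Frobenius norm, so that $\|T^a\|\le\|T^a\|_2$. A net argument and Gaussian concentration give
\begin{equation}\label{eq:norm}
\PP\big(\|T_N^a\|>Cp_a+r\big)\leq e^{-Nr^2/2},\qquad r>0,
\end{equation}
with $C$ universal. By induction on $\phi$, the function $\phi_N$ is bounded and uniformly continuous in the forms and the free variables, uniformly in $N$, on sets where their norms are bounded. Gaussian isoperimetry then shows that for every $\epsilon>0$ there is $c>0$ such that, for large $N$,
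\begin{equation}\label{eq:conc}
\PP\big(|\phi_N(e)-\operatorname{median}\phi_N(e)|>\epsilon\big)\leq e^{-cN}.
\end{equation}

A \emph{test function} is a local formula given by a smooth function that is bounded together with each of its derivatives. For a test function we write $F_N(\phi)=(\F_x\phi)_N$, where $x$ lists all the variables. By \eqref{eq:conc} it concentrates exponentially around $\E F_N(\phi)$. By \eqref{eq:norm} and approximation on compact sets, it suffices to verify almost sure statements for countably many formulas and test functions.

\subsection{The first moment}
The next lemma is a tensor version of the tridiagonalization of a Gaussian matrix \cite{Trotter}. For a symmetric matrix, the analogue of \eqref{eq:chi} is one side of the Killip--Simon sum rule, see \cite{GNR}.

\begin{lem}\label{lem:explore}
Fix linearly independent $x_1,\dots,x_k\in\R^N$ and $k\le d<N$, and run $d$ steps of the exploration for $T_N$. The variables $r_j$, $k<j\leq d$, and the free entries with indices at most $d$ are independent. The free entries are $\mathcal N(0,1/N)$, and $Nr_j^2$ is chi-square with $N-j+1$ degrees of freedom. Given all of these and $u_1,\dots,u_d$, the forms of $\R^N/L_d$ have independent $\mathcal N(0,1/N)$ entries.
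\end{lem}

\begin{proof}
Split each form along $\R^N=L_d\oplus L_d^\perp$. The blocks are scalars, vectors in $L_d^\perp$ (one for each query with indices at most $d$), and the forms of $\R^N/L_d$. The vectors of the queries $\alpha_j$, $j\leq d$, vanish. We claim that, given the scalars and $u_1,\dots,u_d$, all other non-scalar blocks have independent $\mathcal N(0,1/N)$ entries.

This is clear for $d=k$. Step $d+1$ reads a single vector block, namely $r_{d+1}u_{d+1}$. The remaining Gaussian blocks are independent of it and rotation invariant. Splitting them along $u_{d+1}$ gives the new free entries and the new non-scalar blocks, with the required joint law.
\end{proof}

\begin{lem}\label{lem:annealed}
For any tuple $x$ in a tensor space, with $O$ ranging over the neighborhoods of $\tp(x)$,
\[
\chi(x)=\inf_O\liminf_{N\to\infty}\frac1N\log\E\Vol_N(O)=\inf_O\limsup_{N\to\infty}\frac1N\log\E\Vol_N(O).
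\]
\end{lem}

\begin{proof}
The data of the exploration are the coordinates of $x$ in $u_1,\dots,u_k$, the numbers $r_j$, and the free entries. Each term is a finite combination of the $u_j$, with coefficients polynomial in finitely many data. Conversely, the data of the first $d$ steps are continuous functions of the type as long as $r_1,\dots,r_d>0$. If no $r_j$ vanishes for $x$, we may therefore replace $O$ by neighborhoods of finitely many data.

Under the volume measure, the coordinates of $x$ have density $e^{o(N)}\prod_{j\leq k}r_j^{N-j}$. Multiplying by the densities from Lemma \ref{lem:explore} gives the partial sums of \eqref{eq:chi}, whose infimum is $\chi(x)$. If instead $j$ is the first index with $r_j=0$, then $r_j$ is arbitrarily small on small neighborhoods of $\tp(x)$, and the same densities give $-\infty$.
\end{proof}

In particular, $\chi$ is an upper semicontinuous function of the type and does not depend on the enumeration of queries.

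\subsection{Relative entropies}
Fix a free ultrafilter $\U$ on $\mathbb N$. In any signature, define the \emph{quenched entropy} by
\[
\Sigma(x)=\inf_\phi\Big\{\lim_\U\E F_N(\phi)-\phi(x)\Big\},
\]
where $\phi$ ranges over the test functions. It is also an upper semicontinuous function of the type. Take $\phi\leq0$ that vanishes at $\tp(x)$ and is very negative outside a small neighborhood. Jensen's inequality and Lemma \ref{lem:annealed} then give $\Sigma\leq\chi$. We define $\Sigma(x/V)$ using $E/V$, as we did for $\chi$.

\begin{lem}\label{lem:chi}
Let $V$, $V_n$ and $W$ be closed separable subspaces of a tensor space.
\begin{enumerate}
\item $\chi(x/V)$ and $\Sigma(x/V)$ do not depend on the basis of $V$.
\item If the $V_n$ increase and their union is dense in $V$, then $\limsup_n\chi(x/V_n)\leq\chi(x/V)$.
\item If $V$ is invariant, then $\chi(x,y/V)\leq\chi(x/V)+\chi(y/K(V,x))$.
\item If $W\subset V$ are invariant and $K(W,x)\ominus W\perp V$, then $\chi(x/V)\leq\chi(x/W)$.
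\end{enumerate}
\end{lem}

\begin{proof}
Both entropies are the infima of their values for finite subfamilies of the forms. Neither decreases if the forms are replaced by finite linear combinations with orthonormal coefficient vectors, since this turns a Gaussian family into a Gaussian family.

For a finite orthonormal system $U\subset V$, let $\tau_{U,V}$ be the type of $P_{V^\perp}x$ in $V^\perp$ with respect to the forms derived from $U$ alone. Any $U$ can be approximated by systems in the span of finitely many vectors of a given basis. By the two properties above and upper semicontinuity,
\[
\chi(x/V)=\inf_U\chi(\tau_{U,V}),
\]
and likewise for $\Sigma$. This proves (1). For (2), approximate $U\subset V$ by $U_n\subset V_n$. Since $P_{V_n}\to P_V$ strongly, $\tau_{U_n,V_n}\to\tau_{U,V}$, and upper semicontinuity applies again.

If $V$ is invariant, the invariant subspaces of $E/V$ are exactly the spaces $W\ominus V$ with $W\supset V$ invariant. For compatible bases,
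\begin{equation}\label{eq:tower}
(E/V)/(W\ominus V)=E/W .
\end{equation}
So in (3) we may assume $V=\{0\}$. By Lemma \ref{lem:annealed}, $\chi(x,y)\le\chi(x)$, and we may also assume $\chi(x)>-\infty$. Let $O$ be a neighborhood of $\tp(x)$ that involves finitely many terms. For large $d$, membership in $O$ is determined by $d$ steps of the exploration. The type of $P_{L_d^\perp}y$ in $E/L_d$ is a continuous function of $\tp(x,y)$ near the given point. Integrating first over $y$ and using the last assertion of Lemma \ref{lem:explore}, we get
\[
\chi(x,y)\leq\limsup_{N\to\infty}\frac1N\log\E\Vol_N(O)+\chi(y/L_d).
\]
Now let $d\to\infty$, use (2), and shrink $O$.

In (4), the terms of $P_{W^\perp}x$ in $E/W$ all lie in $V^\perp$. Hence its type is obtained from the type of $P_{V^\perp}x$ in $E/V$ by discarding forms.
\end{proof}

\section{A uniform lower bound for free energies}\label{sec:uniform}

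Let $U$ be an orthonormal system of $n\ge0$ vectors in $\R^N$. For a term $t$ and a test function $\phi$ in the corresponding derived signature, let $t^U(y)$ and $\phi^U(y)$ be their values at $P_{U^\perp}y$ in $\R^N/\operatorname{span}U$. As before, $\E F_N(\phi)$ refers to a Gaussian family of the signature of $\phi$.

\begin{prop}\label{prop:uniform}
Fix $n$, a test function $\phi$ and a finite set $\T$ of terms in the derived signature, and $\lambda,\epsilon,C>0$. For large $N$, with probability at least $1-e^{-CN}$,
\begin{equation}\label{eq:uniform}
\frac1N\log\int_{\B_N^k}\exp\Big\{N\phi^U(y)-N\sum_{t\in\T}\ip{St^U(y)}{t^U(y)}\Big\}dy\geq\E F_N(\phi)-\epsilon
\end{equation}
for all $U$ and all positive semi-definite matrices $S$ with $\operatorname{tr}S\leq\lambda$.
\end{prop}

We prove it after three lemmas, which concern the case $n=0$ in an arbitrary signature. We may assume that $\T$ contains the terms of $\phi$ and is closed under subterms, and that there are finitely many forms. For a probability measure $\mu$ on $\B_N^k$ put
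\[
J(\mu,T)=\int\phi\,d\mu-\frac1ND(\mu),\qquad
\Gamma(\mu,T)=\sum_{t\in\T}\int t\otimes t\,d\mu,
\]
where $D$ is the relative entropy with respect to volume. The maximum of $J(\cdot,T)$ is $F_N(\phi)$. It is attained at the Gibbs measure $G_T\propto e^{N\phi}dx$. We abbreviate $\Gamma(T)=\Gamma(G_T,T)$.

\begin{lem}\label{lem:chaos}
If $T$ and $T'$ are Gaussian families whose corresponding entries have correlation $\theta\in[0,1)$, then $\E\operatorname{tr}(\Gamma(T)\Gamma(T'))\to0$.
\end{lem}

\begin{proof}
Let $\nabla$ denote differentiation in the entries of $T$. The Hermite expansion reads
\[
\E\operatorname{tr}(\Gamma(T)\Gamma(T'))=\sum_{j\geq0}\frac{\theta^j}{j!}N^{-j}\|\E\nabla^j\Gamma\|_2^2 .
\]
For $\theta=1$ the sum is $\E\|\Gamma\|_2^2=O(1)$. So it suffices to show that each summand tends to zero.

Let $\|\cdot\|_*$ be the nuclear norm, whose unit ball is the convex hull of the tensor products of unit vectors. Below, $C$ denotes a polynomial in $\max_a\|T^a\|$ that does not depend on $N$.

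First, $\|\nabla^jt\|_*\leq CN^j$ for every term. This follows by induction from the Leibniz rule applied to $t=T^a(t_1,\dots,\cdot\,,\dots,t_{p-1})$. If the outer form is not differentiated, it maps rank-one tensors to rank-one tensors and costs a factor $\|T^a\|$. If it is differentiated, one derivative is used up and we get a tensor product with the identity matrix, whose nuclear norm is $N$.

Next, $\nabla\ip{t}{t'}$ is a finite sum of tensor products of terms, one for each occurrence of a form in $\ip t{t'}$. Hence $\|\nabla^j\ip t{t'}\|_*\leq CN^{j-1}$, and by the chain rule $\|\nabla^j(N\phi)\|_*\leq CN^j$, for $j\geq1$. The tensor $\nabla^j\Gamma$ is a finite linear combination of averages, over replicas, of tensor products of derivatives of $t\otimes t$ and of $N\phi$, of total order $j$. By \eqref{eq:norm}, $\|\E\nabla^j\Gamma\|_*=O(N^j)$.

Each block $A$ of $\E\nabla^j\Gamma$ is an orthogonally invariant tensor. Its order $d$ is at least $2j+2$, because every form has degree at least two. For a Haar orthogonal matrix $Q$ and unit vectors $a_i,b_i$, H\"older's inequality gives $\E\prod_{i\leq d}|\ip{a_i}{Qb_i}|=O(N^{-d/2})$. Therefore
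\[
\|A\|_2^2=\E\ip{A}{Q^{\otimes d}A}\leq\|A\|_*^2\,O(N^{-d/2})=O(N^{j-1}).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:diffuse}
For all $\epsilon,C>0$ and large $N$, with probability at least $1-e^{-CN}$ there is a measure $\mu$ with $J(\mu,T)\geq\E F_N(\phi)-\epsilon$ and $\|\Gamma(\mu,T)\|_{\rm op}\leq\epsilon$.
\end{lem}

\begin{proof}
Let $T'=\sqrt{1-\delta}\,T+\sqrt\delta\,\tilde T$ with $\tilde T$ an independent copy of $T$, and let $\mu=\E[G_{T'}\mid T]$. By \eqref{eq:norm}, replacing $T'$ by $T$ changes $\phi$ and each $t\otimes t$, uniformly in $x$, by a quantity of mean $O(\sqrt\delta)$. Since $D$ is convex, the non-negative variable $F_N(\phi)-J(\mu,T)$ has mean $O(\sqrt\delta)$. Lemma \ref{lem:chaos} with $\theta=1-\delta$ shows that $\E\|\E[\Gamma(T')\mid T]\|_2^2\to0$. Thus $\E\|\Gamma(\mu,T)\|_{\rm op}\leq O(\sqrt\delta)+o(1)$.

Consequently, for any $\eta>0$ and large $N$, there is a set $\mathcal G$ of probability at least $1/2$ on which the conclusion holds with $\eta$ in place of $\epsilon$. We may assume that on $\mathcal G$ the norms of the forms are bounded by a constant independent of $\eta$.

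Let $R=\sqrt{2C}$. By isoperimetry, with probability at least $1-e^{-CN}$ we can write $T=T_0+\Delta$ with $T_0\in\mathcal G$ and $\|\Delta\|_2\leq R$. Let $\mu$ be the measure associated to $T_0$, and let $t^0$ denote a term evaluated with $T_0$. If $\Delta[t^0]$ is obtained by inserting $t^0$ in one slot of one of the forms of $\Delta$, then
\[
\int\|\Delta[t^0]\|_2^2\,d\mu\leq R^2\|\Gamma(\mu,T_0)\|_{\rm op}\leq R^2\eta .
\]
Every contraction has at least one argument. By induction on terms, it follows that $\int\|t-t^0\|^2d\mu\leq C_R\eta$ for all $t\in\T$. So passing from $T_0$ to $T$ changes $J(\mu,\cdot)$ and $\Gamma(\mu,\cdot)$ by at most $C'_R\sqrt\eta$. It remains to choose $\eta$ small.
\end{proof}

\begin{lem}\label{lem:shift}
$\E F_N(\phi)-\E F_{N-1}(\phi)\to0$.
\end{lem}

\begin{proof}
Let $t^-$ and $\phi^-$ be computed in the hyperplane $e_N^\perp$, with the restricted forms and the projection of $x$. Let $F^-$ be the free energy of $\phi^-$ on $\B_N^k$. Integrating out the last coordinates and using uniform continuity, $\E F^-=\E F_{N-1}(\phi)+o(1)$. By induction on terms, with $C$ polynomial in the norms of the forms, $\|t-t^-\|$ is bounded by each of
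\[
C\sum_{t'\in\T}|\ip{t'}{e_N}|,\qquad
C\Big(\sum_i|\ip{x_i}{e_N}|+\sum|T^a(t_1^-,\dots,e_N,\dots,t_{p-1}^-)|\Big).
\]
The last sum is over the contractions that define the terms in $\T$.

By rotation invariance, the first bound has mean $O(N^{-1/2})$ when $x$ is drawn from $G_T$. Using $G_T$ in the variational principle for $F^-$ gives $\E F^-\geq\E F_N(\phi)-o(1)$.

For the converse, restrict the integral defining $F^-$ to $\max_i|\ip{x_i}{e_N}|\leq1/N$. This changes $F^-$ by $o(1)$. The resulting Gibbs measure is independent of the entries with an index $N$, so under it the second bound has mean $O(N^{-1/2})$. Using this measure in the variational principle for $F_N(\phi)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
By \eqref{eq:norm} we may assume that the norms of the relevant forms are bounded by a large constant. For fixed $U$, the derived forms on $U^\perp$ are a Gaussian family in dimension $N-n$, up to a factor $1+O(1/N)$. Up to $o(1)$, the left-hand side of \eqref{eq:uniform} is a free energy on the unit ball of $U^\perp$. It is therefore at least $J(\mu,\cdot)-\lambda\|\Gamma(\mu,\cdot)\|_{\rm op}-o(1)$ for any measure $\mu$ there.

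By Lemmas \ref{lem:diffuse} and \ref{lem:shift}, \eqref{eq:uniform} holds for this $U$ and all $S$, with $\epsilon/2$, outside an event of probability $e^{-C'N}$, where $C'$ is arbitrary. The left-hand side of \eqref{eq:uniform} is Lipschitz in $U$, uniformly in $N$ and $S$. A union bound over a net of size $e^{O(N)}$ finishes the proof.
\end{proof}

We call a deterministic sequence $(T_N)$ \emph{regular} if $\sup_N\|T_N^a\|<\infty$ for each $a$ and if, for each choice of $n,\phi,\T,\lambda,\epsilon$, inequality \eqref{eq:uniform} holds for all $U$ and $S$ when $N$ is large. By the Borel--Cantelli lemma, a random sequence is almost surely regular whenever the law of $T_N$ has density $e^{O(N)}$ with respect to the Gaussian law.

\section{The limiting space}\label{sec:ultra}

Fix a regular sequence. Let $\M$ be the space of bounded sequences $x=(x_N)$, $x_N\in\R^N$, modulo those with $\lim_\U\|x_N\|=0$. Taking limits of the inner products and of the forms along $\U$ makes $\M$ a tensor space. Every formula has a well-defined value $\phi(x)=\lim_\U\phi_N(x_N)$. The quantifiers $\sup$ and $\inf$ become the supremum and infimum over the unit ball of $\M$.

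Subspaces of $\M$ will always be closed and separable. A \emph{formula over $B$} is a formula in which some variables have been replaced by elements of $B$. These form a separable family in the supremum norm on the unit ball. Let $V\subset\M$ be invariant and let $y$ lie in an extension of $V$. A \emph{copy of $y$ over $V$} is a tuple in $\M$ at which all local formulas over $V$ take the same values as at $y$.

We often use the following compactness property. Given tuples $x^n$ of a common, possibly countable, length, pass to a subsequence along which $\psi(x^n)$ converges for every formula $\psi$ over $B$. Then there is $x$ in $\M$ with $\psi(x)=\lim_n\psi(x^n)$ for all such $\psi$. To see this, fix a dense sequence $(\psi_j)$. Let $n(N)$ be the largest $n\leq N$ such that $|\psi_{j,N}(x^n_N)-\psi_j(x^n)|<1/n$ for all $j\leq n$. Then $n(N)\to\infty$ along $\U$, and we take $x_N=x_N^{n(N)}$. We call $x$ a \emph{limit of $(x^n)$ over $B$}.

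\subsection{The entropy of a point}
For a tuple $x$ in $\M$ define
\[
s(x/B)=\inf_\psi\big\{\F\psi-\psi(x)\big\}\in[-\infty,0],
\]
where $\psi$ ranges over all formulas over $B$, and $\F$ integrates over all their free variables. This quantity decreases in $B$, and is upper semicontinuous under limits over $B$. Also $s(x/B)=s(x/K(B))$, since parameters in $K(B)$ can be approximated by linear combinations of terms.

\begin{lem}\label{lem:s}
\leavevmode
\begin{enumerate}
\item $s(x/B)$ is the infimum of $\lim_\U\frac1N\log\Vol\{\psi_N>0\}$ over the formulas $\psi$ over $B$ with $\psi(x)>0$. It is unchanged if $x$ is translated within the unit ball by elements of $B$.
\item $s(x,y/B)=s(x/B)+s(y/K(B,x))$.
\item $\F\psi=\max_x\{\psi(x)+s(x/B)\}$ for every formula $\psi$ over $B$.
\item Let $V\subset B$ be invariant, let $y$ lie in an extension of $V$, and let $c\in\R$. If $\F\psi\geq\psi(y)+c$ for all local formulas $\psi$ over $V$, then $y$ has a copy $y'$ over $V$ with $s(y'/B)\geq c$.
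\end{enumerate}
\end{lem}

\begin{proof}
(1) Take volumes inside the unit ball first. Markov's inequality for the sets $\{\psi>\psi(x)-\epsilon\}$ gives one inequality. The formulas $-\lambda(\psi(x)-\psi)_+$ with $\lambda\to\infty$ give the other. The restriction to the ball can be dropped, since a small enough neighborhood of $x$, scaled by $1-\epsilon$, lies in the ball and in any prescribed neighborhood. Translation invariance follows.

(2) For any $\psi(x,y)$ put $\psi'=\F_y\psi$. Then $\F\psi-\psi(x,y)=[\F\psi'-\psi'(x)]+[\psi'(x)-\psi(x,y)]$, which gives $\geq$. For $\leq$, given $\psi_1(x)$ and $\psi_2(x,y)$, use $\psi=\psi_1+\psi_2-\F_y\psi_2$.

(3) We need only find a point of equality. Let $(\psi_j)$ be dense, and let $G$ and $G_j$ be the Gibbs measures of $\psi_N$ and $\psi_{j,N}$. Since $G(dG_j/dG>2j^2)\leq1/(2j^2)$, there is $x_N$ at which $dG_j/dG\leq2j^2$ for all $j$. Then $x=(x_N)$ satisfies $\F\psi_j-\psi_j(x)\geq\F\psi-\psi(x)$ for all $j$.

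(4) Let $(\psi_j)$ be dense among the local formulas over $V$. Apply (3) to $-n\sum_{j\leq n}|\psi_j-\psi_j(y)|$ and take a limit of the maximizers over $B$.
\end{proof}

Applying (3) to $\lambda\psi$ with $\lambda$ large, and using uniform continuity, we see that
\begin{equation}\label{eq:dense}
\sup_x\psi(x)=\sup\{\psi(x):s(x/B)>-\infty\}.
\end{equation}

\subsection{Extensions over an invariant subspace}
In $\M$, the uniform lower bound takes the following form.

\begin{prop}\label{prop:ext}
Let $V\subset B\subset\M$ with $V$ invariant. Let $y$ be a tuple in an extension $E$ of $V$ with $\Sigma(y/V)>-\infty$. Then $y$ has a copy $y'$ over $V$ such that
\[
s(y'/B)\geq\Sigma(y/V)\qquad\text{and}\qquad K(V,y')\ominus V\perp B.
\]
\end{prop}

\begin{proof}
Fix a basis of $V$. Let $U$ consist of its first $n$ vectors, or all of them if there are fewer, and let $V_n=\operatorname{span}U$. Put $y^\perp=P_{V^\perp}y$. Terms and test functions in the signature derived from $U$ can be evaluated at $y^\perp$ in $E/V$. By regularity, for $g_1,\dots,g_m\in B$,
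\[
\F_z\Big[\phi^U(z)-\lambda\sum_{t\in\T}\sum_{i\le m}\ip{t^U(z)}{g_i}^2\Big]\geq\lim_\U\E F_N(\phi)\geq\phi(y^\perp)+\Sigma(y/V).
\]
Take $\phi\leq0$ that vanishes at the type of $y^\perp$ and equals $-\lambda$ outside a small neighborhood of it. Lemma \ref{lem:s}(3) gives $z$ at which both the bracket and $s(z/B)$ are at least $\Sigma(y/V)$.

Let $\lambda\to\infty$ while the neighborhood shrinks, $\T$ exhausts the terms and the $g_i$ exhaust a dense subset of $B$. Take a limit over $B$ and subtract its projection on $V_n$. We obtain $z^n\perp V_n$ with $s(z^n/B)\geq\Sigma(y/V)$. The vectors $t^U(z^n)$ are orthogonal to $B$ and have the same inner products as the vectors $t(y^\perp)$. Put $y^n=P_Vy+z^n$. By Lemma \ref{lem:s}(1), $s(y^n/B)\geq\Sigma(y/V)$.

We now compare $y^n$ with $y$. Let $K_n\subset E\ominus V$ be the closed span of the vectors $t(y^\perp)$ above. Let $J_n:V\oplus K_n\to\M$ be the isometry that fixes $V$ and sends $t(y^\perp)$ to $t^U(z^n)$. Consider a contraction $C(g)$ whose arguments $g=(g_1,\dots,g_{p-1})$ each lie in $V_n$ or in $K_n$. If all lie in $V_n$, then $C(J_ng)=J_nC(g)$. Otherwise,
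\begin{equation}\label{eq:intertwine}
C(J_ng)=J_n(1-P_{V\ominus V_n})C(g).
\end{equation}
Indeed, the components in $V_n^\perp$ agree by the definition of $J_n$. If at least two arguments lie in $K_n$, the coordinates in $V_n$ are values of derived forms, so they agree as well. If exactly one argument lies in $K_n$, these coordinates vanish on both sides, since $V$ is invariant and both $K_n$ and $J_nK_n$ are orthogonal to $V$.

The spaces $V_n\oplus K_n$ increase and their union is dense in $K(V,y)$. Extend $J_n$ by zero on the orthogonal complement of its domain. By \eqref{eq:intertwine} and multilinearity, $\|C(J_ng)-J_nC(g)\|\to0$ for any fixed arguments in $K(V,y)$. Since $J_ny=y^n$, induction gives $\|t(y^n)-J_nt(y)\|\to0$ for every term with parameters in $V$. The maps $J_n$ preserve inner products in the limit, and their ranges are orthogonal to $B\ominus V$. Hence any limit of $(y^n)$ over $B$ has the required properties.
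\end{proof}

\subsection{Two copies in orthogonal position}
Call an invariant subspace $V\subset\M$ \emph{fresh} if $s(y/V)\leq\Sigma(y/V)$ for all tuples $y$ in $\M$. Informally, the landscape over $V$ has nothing that newly sampled tensors would not have.

\begin{lem}\label{lem:core}
Let $V_0\subset\M$ be invariant and let $x^0$ be a tuple with $s(x^0/V_0)\geq c>-\infty$. Suppose that $K(V_0,x)$ is fresh for every copy $x$ of $x^0$ over $V_0$ with $s(x/V_0)\geq c$. Then $\chi^+(x^0/V_0)\geq c$.
\end{lem}

\begin{proof}
For $B\supset V_0$, let $\Omega_B$ be the set of copies $x$ of $x^0$ over $V_0$ with $s(x/B)\geq c$. It decreases in $B$, and is non-empty by Lemma \ref{lem:s}(4). Enumerate as $t_1,t_2,\dots$ the terms with parameters in a countable dense subset of $V_0$. Choose $c_i>0$ with $\sum_ic_i\|t_i(x^0)\|^2\leq1$, and put
\[
\Theta(x)=\sum_ic_i\,t_i(x)\otimes t_i(x).
\]
Let $\mathcal C_B$ be the closed convex hull of $\Theta(\Omega_B)$ in the Hilbert--Schmidt operators on $\M$, and let $\rho_B$ be its unique element of least norm.

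The norm of $\rho_B$ is at most one and increases with $B$. Countably many separable subspaces lie in a separable one, so its supremum is attained at some $B_0$. By uniqueness, $\rho_B=\rho_{B_0}=:\rho$ for all $B\supset B_0$. Let $W$ be the closure of the range of $\rho$.

We claim that $W$ is contained in every fresh $V\supset V_0$. Let $B$ contain $V$ and $B_0$, and let $x\in\Omega_B$. Then $\Sigma(x/V)\geq s(x/V)\geq c$. Applying Proposition \ref{prop:ext} repeatedly, with a growing space in place of $B$, we obtain copies $x^1,x^2,\ldots\in\Omega_B$ of $x$ over $V$ such that the spaces $K(V,x^n)\ominus V$ are mutually orthogonal. So $\Theta(x^n)$ converges weakly to $P_V\Theta(x)P_V$. A closed convex set is weakly closed, hence $P_V\mathcal C_BP_V\subset\mathcal C_B$. Compression does not increase the norm, so $\rho=P_V\rho P_V$. This proves the claim.

Now take $V=K(V_0,x^0)$, which is fresh, and $B$ as above. Let $(g_i)$ be an orthonormal basis of $V\ominus W$ and put $S=\sum_i2^{-i}g_i\otimes g_i$. Since $\operatorname{tr}(S\rho)=0$, there are $x^n\in\Omega_B$ with $\operatorname{tr}(S\Theta(x^n))\to0$. A limit $x$ of these over $B$ lies in $\Omega_B$, and $K:=K(V_0,x)$ is orthogonal to $V\ominus W$.

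The space $K$ is fresh too, so it contains $W$. Therefore $W=K\cap V$. In particular $W$ is invariant and contains $V_0$, and $K\ominus W\perp V$. By Lemma \ref{lem:chi}(4),
\[
c\leq s(x/V)\leq\Sigma(x/V)\leq\chi(x/V)\leq\chi(x/W)\leq\chi^+(x/V_0)=\chi^+(x^0/V_0).\qedhere
\]
\end{proof}

\section{Realization of admissible types}\label{sec:plant}

\begin{prop}\label{prop:plant}
In any signature and for any $\U$, the type $\tau$ of an admissible tuple satisfies $\Sigma(\tau)=\chi(\tau)$.
\end{prop}

\begin{proof}
Write $\chi=\chi(\tau)$. By Lemma \ref{lem:annealed} we can choose neighborhoods $O_N$ that shrink to $\tau$ so slowly that $Z_N=\Vol_N(O_N)$ satisfies $\frac1N\log\E Z_N\to\chi$. Define the planted law $\mathbb Q_N$ and the variable $I_N$ by
\[
\frac{d\mathbb Q_N}{d\PP}=\frac{Z_N}{\E Z_N}=e^{NI_N},
\]
and let $\mathbb Q$ be the product of the $\mathbb Q_N$. Expectations still refer to $\PP$. Since $Z_N\leq1$, the sequence $(T_N)$ is $\mathbb Q$-almost surely regular. For non-negative functions $Y_N$ of $T_N$, the $\mathbb Q_N$-mean of $Y_Ne^{-NI_N}$ is at most $\E Y_N$. Hence, $\mathbb Q$-almost surely,
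\begin{equation}\label{eq:markov}
Y_N\leq N^2e^{NI_N}\,\E Y_N\qquad\text{for large }N.
\end{equation}
We first show that $\limsup I_N\leq0$, $\mathbb Q$-almost surely.

Let $\phi$ be a test function in the signature derived from $n$ vectors, and let $\epsilon>0$. For $d\geq\max(n,k)$, explore a tuple $x$ for $d$ steps. Let $\Phi_d(x)$ be the free energy in $y$ of the value of $\phi$ at $P_{L_d^\perp}y$ in $\R^N/L_d$, using the forms derived from $u_1,\dots,u_n$. Near $\tau$ the numbers $r_1,\dots,r_d$ are bounded below, so there $\Phi_d$ agrees with a formula.

By Lemma \ref{lem:explore}, Lemma \ref{lem:shift} and \eqref{eq:conc}, conditionally on the $d$ steps, the event $\Phi_d(x)>\E F_N(\phi)+\epsilon$ has probability at most $e^{-\kappa N}$ for large $N$. Here $\kappa>0$ depends on $\phi$ and $\epsilon$, but not on $d$. Choose a neighborhood $O$ of $\tau$, involving finitely many terms, with $\E\Vol_N(O)\leq e^{N(\chi+\kappa/2)}$ for large $N$. For large $d$, membership in $O$ is determined by $d$ steps. Thus
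\begin{equation}\label{eq:bad}
Y_N=\Vol\big\{x\in\B_N^k:\ \tp(x)\in O,\ \Phi_d(x)>\E F_N(\phi)+\epsilon\big\}
\end{equation}
has $\E Y_N\leq e^{N(\chi-\kappa/2)}$ for large $N$.

Fix a regular realization that satisfies \eqref{eq:markov} for the variables \eqref{eq:bad}, for a countable dense set of pairs $(\phi,\epsilon)$ and all large $d$. This event has full $\mathbb Q$-probability and does not depend on $\U$. Suppose that $I=\lim_\U I_N>0$ for some $\U$, and form $\M$. Every local formula satisfies $\F\psi\geq\psi(\tau)+\chi+I$. By Lemma \ref{lem:s}(4), there is a tuple $x$ of type $\tau$ with $s(x/\{0\})\geq\chi+I$.

Consider any such $x$. By \eqref{eq:markov}, the set in \eqref{eq:bad} has exponential volume at most $\chi+I-\kappa/2$. So Lemma \ref{lem:s}(1) forces $\Phi_d(x)\leq\lim_\U\E F_N(\phi)+\epsilon$ for all large $d$. For any tuple $y$ it follows that
\[
s(y/K(x))\leq\lim_\U\E F_N(\phi)+\epsilon-\phi(P_{L_d^\perp}y),
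\]
where the last value is computed in $\M/L_d$. As $d\to\infty$ it converges to the corresponding value in $\M/K(x)$. Taking the infimum over $\phi$ and $\epsilon$ shows that $K(x)$ is fresh.

Lemma \ref{lem:core} with $V_0=\{0\}$ now gives $\chi^+(x/\{0\})\geq\chi+I$, which contradicts admissibility. Hence $\limsup I_N\leq0$.

Since also $\mathbb Q_N(I_N<-\epsilon)\leq e^{-N\epsilon}$, we have $\mathbb Q_N(|I_N|\leq\epsilon)\to1$. Therefore $\PP(I_N\geq-\epsilon)\geq e^{-N\epsilon}/2$ for large $N$. On this event, any fixed test function satisfies $F_N(\phi)\geq\phi(\tau)+\chi-2\epsilon$ when $N$ is large. As $\epsilon$ is arbitrary, exponential concentration yields $\liminf\E F_N(\phi)\geq\phi(\tau)+\chi$. This proves $\Sigma(\tau)\geq\chi$, and the opposite inequality always holds.
\end{proof}

\begin{cor}\label{cor:realize}
Let $\M$ come from a regular sequence and let $V\subset\M$ be invariant.
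\begin{enumerate}
\item If $y$ lies in an extension of $V$ and is admissible over $V$, then it has a copy $y'$ over $V$ with $s(y'/V)\geq\chi(y/V)$.
\item Every tuple $y$ in $\M$ has a copy $y'$ over $V$ with $s(y'/V)\geq\chi^+(y/V)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (1), note that by \eqref{eq:tower} the tuple $P_{V^\perp}y$ is admissible in $E/V$. Then apply Propositions \ref{prop:plant} and \ref{prop:ext}.

For (2), all subspaces below are invariant and lie between $V$ and $K(V,y)$. Let $W_0$ satisfy $\chi(y/W_0)>-\infty$. Choose $W_0\subset W_1\subset\cdots$ so that $\chi(y/W_n)$ is non-decreasing and within $1/n$ of $\sup_{W'\supset W_{n-1}}\chi(y/W')$. Let $W$ be the closure of their union. By Lemma \ref{lem:chi}(2), $\chi(y/W)\geq\lim_n\chi(y/W_n)$. This limit is at least $\chi(y/W_0)$, and at least $\chi(y/W')$ for every $W'\supset W$. So $y$ is admissible over $W$.

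By (1), $y$ has a copy $y'$ over $W$ with $s(y'/V)\geq s(y'/W)\geq\chi(y/W_0)$. Finally, let $\chi(y/W_0)$ approach $\chi^+(y/V)$ and take a limit over $V$.
\end{proof}

\section{Strong subspaces: proofs of Theorems \ref{thm:law}, \ref{thm:TAP} and \ref{thm:limit}}\label{sec:strong}

Call an invariant subspace $V\subset\M$ \emph{strong} if the first moment bound $s(y/V)\leq\chi(y/V)$ holds for all tuples $y$ in $\M$. Call $y$ \emph{exact over $V$} if $s(y/V)=\chi(y/V)>-\infty$.

We return to the Gaussian law. Almost surely, $(T_N)$ is regular, and for each $O$ in a countable base of open sets of types, $\Vol_N(O)\leq N^2\E\Vol_N(O)$ for large $N$. We work on this event, with $\U$ arbitrary. By Lemmas \ref{lem:annealed} and \ref{lem:s}(1), the subspace $\{0\}$ is strong.

\begin{lem}\label{lem:strong}
Let $V$ be strong.
\begin{enumerate}
\item Every tuple $y$ in $\M$ with $\chi(y/V)>-\infty$ is admissible over $V$. Moreover, $V$ is fresh.
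\item Every admissible tuple over $V$, in any extension, has an exact copy over $V$. If $y$ is exact over $V$, then $K(V,y)$ is strong.
\item If $(y,w)$ lies in $\M$ and $\chi(y,w/V)>-\infty$, then
\[
s(y/V)\leq\chi(y,w/V)-\chi^+(w/K(V,y)).
\]
Equality holds if $(y,w)$ is exact over $V$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The copy from Corollary \ref{cor:realize}(2) satisfies $\chi^+(y/V)\leq s(y'/V)\leq\chi(y/V)$. So $y$ is admissible, and $\Sigma(y/V)=\chi(y/V)$ by Proposition \ref{prop:plant}. Freshness follows.

(2) The first assertion follows from Corollary \ref{cor:realize}(1). If $y$ is exact, Lemmas \ref{lem:s}(2) and \ref{lem:chi}(3) give, for any $z$,
\[
s(z/K(V,y))=s(y,z/V)-s(y/V)\leq\chi(y,z/V)-\chi(y/V)\leq\chi(z/K(V,y)).
\]

(3) Put $V_0=K(V,y)$. By Lemma \ref{lem:chi}(3), $\chi^+(w/V_0)$ is finite. Every copy $w'$ of $w$ over $V_0$ satisfies
\begin{equation}\label{eq:budget}
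s(y/V)+s(w'/V_0)=s(y,w'/V)\leq\chi(y,w/V).
\end{equation}
The inequality now follows from Corollary \ref{cor:realize}(2).

Suppose that $(y,w)$ is exact, and put $c=s(w/V_0)=\chi(y,w/V)-s(y/V)$. If a copy $w'$ has $s(w'/V_0)\geq c$, then $(y,w')$ is exact by \eqref{eq:budget}. So $K(V_0,w')$ is strong by (2), and fresh by (1). Lemma \ref{lem:core} gives $\chi^+(w/V_0)\geq c$, which is the reverse inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:TAP}}
Apply Lemma \ref{lem:strong} with $V=\{0\}$. An admissible tuple has an exact copy for every $\U$. By Lemma \ref{lem:s}(1), this gives the lower bound on the volumes in part (1). The upper bound follows from Lemma \ref{lem:annealed} and our choice of event.

Suppose that every neighborhood of $\tp(x)$ contains types from $\R^N$ for infinitely many $N$. Then $x$ has a copy in $\M$ for a suitable $\U$. If $\chi(x)>-\infty$, it is admissible by Lemma \ref{lem:strong}(1). This proves part (1).

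For part (2) use Lemma \ref{lem:s}(3) and \eqref{eq:dense}. Every tuple with $s>-\infty$ is admissible and has $s\leq\chi$, while every admissible tuple has a copy with $s=\chi$. So both identities hold along every $\U$. \qed

\subsection{Approximation by exact tuples}
Lemma \ref{lem:strong}(2) handles the moves allowed in \eqref{eq:rec1} and \eqref{eq:rec2}. It remains to show that no other move does better. The next lemma says that, among all embeddings of a given space, the strong ones have the smallest free energies.

\begin{lem}\label{lem:minimal}
Let $\iota:V'\to V$ be an isomorphism between invariant subspaces of $\M$, and consider the inequalities
\begin{equation}\label{eq:dom}
(\F_z\psi)(v)\leq(\F_z\psi)(\iota v)\qquad\text{for all local }\psi(z,v)\text{ and all }v\text{ in }V'.
\end{equation}
If $V'$ is strong, then \eqref{eq:dom} holds. If $V$ is strong and \eqref{eq:dom} holds, then $V'$ is strong.
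\end{lem}

\begin{proof}
We use $\iota$ to regard extensions of $V'$ as extensions of $V$.

Suppose that $V'$ is strong. By Lemma \ref{lem:s}(3), the left-hand side of \eqref{eq:dom} equals $\psi(z,v)+s(z/V')$ for some $z$. This $z$ is admissible over $V'$. By Corollary \ref{cor:realize}(1) it has a copy $z'$ over $V$ with $s(z'/V)\geq\chi(z/V')\geq s(z/V')$. This gives \eqref{eq:dom}.

For the second assertion, let $s(z/V')>-\infty$. By \eqref{eq:dom} and Lemma \ref{lem:s}(4), $z$ has a copy $z'$ over $V$ with $s(z'/V)\geq s(z/V')$. Hence $s(z/V')\leq\chi(z'/V)=\chi(z/V')$.
\end{proof}

\begin{lem}\label{lem:approx}
Let $V$ be strong and let $s(y/V)>-\infty$. There are tuples $(y^n,w^n)$, exact over $V$, with $s(y^n/V)\geq s(y/V)$, and a limit $y'$ of $(y^n)$ over $V$, with the following property. There are strong subspaces $V_1'\supset K(V,y')$ and $V_1\supset K(V,y)$, and an isomorphism $V_1'\to V_1$ that fixes $V$ and sends $y'$ to $y$.
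\end{lem}

\begin{proof}
For tuples $w$ with $s(y,w/V)>-\infty$, consider the deficit
\[
d(w)=\chi(y,w/V)-s(y,w/V)\in[0,\infty).
\]
Start with the empty tuple $w_{(0)}$. Let $w_{(n)}$ be obtained by appending vectors to $w_{(n-1)}$, so that $d(w_{(n)})$ is within $1/n$ of the infimum over all such continuations. Put $K_n=K(V,y,w_{(n)})$. If $s(z/K_n)>-\infty$, then Lemmas \ref{lem:chi}(3) and \ref{lem:s}(2) give
\[
-\frac1n\leq d(w_{(n)},z)-d(w_{(n)})\leq\chi(z/K_n)-s(z/K_n).
\]
Let $V_1$ be the closure of $\bigcup_nK_n$. By Lemma \ref{lem:chi}(2), $s(z/V_1)\leq\limsup_n\chi(z/K_n)\leq\chi(z/V_1)$ for all $z$. So $V_1$ is strong.

By Lemma \ref{lem:strong}, $(y,w_{(n)})$ is admissible over $V$ and has an exact copy $(y^n,w^n)$. Part (3) of that lemma gives $s(y^n/V)\geq s(y/V)$. Pad the $w^n$ with zeros and take a limit $(y',w')$ over $V$. Then $V_1'=K(V,y',w')$ is isomorphic to $V_1$ in the required way.

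It remains to see that $V_1'$ is strong. The space $K(V,y^n,w^n)$ is strong, so \eqref{eq:dom} holds for its isomorphism onto $K_n$. Since $\F_z\psi$ is a formula, these inequalities pass to the limit. They therefore hold for $V_1'\to V_1$ with parameters among $V$, $y'$ and $w'$. Substituting linear combinations of terms and using continuity, they hold for all parameters in $V_1'$. Now apply Lemma \ref{lem:minimal}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:law} and \ref{thm:limit}}
We prove by induction on $\phi$ that
\begin{equation}\label{eq:induction}
\phi(x)=\phi^*(V,x)\qquad\text{for every strong }V\subset\M\text{ and every }x\text{ in }V.
\end{equation}
This is clear for local formulas and is preserved by continuous functions. Assume it for $\phi(x,y)$. We treat $\F_y\phi$ and $\sup_y\phi$.

By Lemma \ref{lem:strong}, the exact tuples over $V$ are admissible, and they include a copy of every admissible tuple. For an exact $(y,w)$ the space $K(V,y,w)$ is strong. The induction hypothesis and Lemma \ref{lem:strong}(3) therefore turn \eqref{eq:rec1} and \eqref{eq:rec2} into
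\begin{align*}
(\sup\nolimits_y\phi)^*(V,x)&=\sup_{(y,w)\text{ exact}}\phi(x,y),\\
(\F_y\phi)^*(V,x)&=\sup_{(y,w)\text{ exact}}\{\phi(x,y)+s(y/V)\}.
\end{align*}
By \eqref{eq:dense} and Lemma \ref{lem:s}(3), the true values are the same suprema taken over all $y$ with $s(y/V)>-\infty$.

Given such a $y$, apply Lemma \ref{lem:approx}. Along a subsequence, using the induction hypothesis twice,
\[
\lim_n\phi(x,y^n)=\phi(x,y')=\phi^*(V_1',x,y')=\phi^*(V_1,x,y)=\phi(x,y).
\]
Since also $s(y^n/V)\geq s(y/V)$, the suprema coincide. This proves \eqref{eq:induction}. It also shows that, starting from a strong subspace, all values of subformulas in the recursion are finite.

For $k=0$ take $V=\{0\}$. Then $\lim_\U\phi_N=\phi^*(E_0)$ for every $\U$, so $\phi_N$ converges to this value.

For $k\geq1$, draw $x_N$ uniformly from $\B_N^k$, independently of $T_N$. By Markov's inequality, almost surely, each $\psi$ in a countable dense family of formulas satisfies $\psi_N(x_N)\leq(\F\psi)_N+2N^{-1}\log N$ for large $N$. So $s(x/\{0\})=0$ for every $\U$, and hence $\chi(x)=0$. By \eqref{eq:chi}, all $r_j$ equal one and all free entries vanish. Thus $K(x)$ is isomorphic to $E_k$, and it is strong since $x$ is exact.

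By \eqref{eq:induction}, $\phi_N(x_N)\to\phi^*(E_k,u_1,\dots,u_k)$. The tuple $x_N$ is within $o(1)$ of its orthonormalization, which is a uniformly random orthonormal system. By rotation invariance $\phi_N(e)$ converges in probability to the same limit, and by \eqref{eq:conc} it converges almost surely. \qed

\subsection{Proof of Corollary \ref{cor:land}}
By \eqref{eq:norm}, the sets $\Phi_N(\B_N^k)$ eventually lie in a deterministic compact set. For $\zeta\in\R^n$, the distance $\inf_x|\Phi(x)-\zeta|$ is a formula without free variables, so it converges to a deterministic limit. Convergence of these distance functions implies Hausdorff convergence. Likewise, $\F_x(g\circ\Phi)$ converges for every continuous $g$. The large deviation principle follows from Bryc's theorem \cite[Theorem 4.4.2]{DZ}. \qed

\end{document}
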